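# Limits of Exchangeability in Nonparametric Feature Screening via Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Akritas (2024) screen predictors by the variance of their marginal regression functions, using a threshold obtained from artificial noise variables. To control false selections, they assume that an inactive predictor is as likely to rank above a noise variable as below it. We show that no procedure satisfying this condition throughout the model has the sure screening property, and we determine how nearly the condition can hold.

Suppose that the regression functions are Lipschitz, the design densities on $[0,1]$ are bounded below, and the errors have a bounded exponential moment. Let there be at most $n$ active predictors, each with regression variance at least $n^{-\kappa}$, where $0<\kappa<4/5$. Let $n\le p\le\exp(n^a)$ with $a<\min(1-\kappa,2-5\kappa/2)$, and use $\lceil p/2\rceil$ noise variables. The smallest worst-case violation among possibly randomized sure screening procedures is then $\exp\{-\Theta(n^{1-2\kappa/3}\log n)\}$. For a stronger form of exchangeability, we also find the order of the exponent under lighter tails, and the order of the largest bound on the response that permits exact exchangeability.

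## Keywords

Sure Independence Screening, Auxiliary Variables, Conditional Mean Independence, Similar Tests, Minimax Lower Bound

## 1. Introduction

When the number of predictors $p$ grows exponentially in a power of the sample size $n$, most predictors must be discarded before a model is fitted. A screening procedure does this by scoring each predictor and comparing the scores with a threshold. It has the sure screening property if it retains all active predictors with probability tending to one.

Fan and Lv [1] established this property for marginal correlations. Fan, Feng and Song [2] used spline estimates of the marginal regression functions, and Shao and Zhang [3] used the martingale difference correlation. Song and Akritas [4] proposed RV-SIS, whose score is the sample variance of a Nadaraya-Watson fit. Following Zhu *et al.* [5], they take as threshold the largest score among independently generated auxiliary variables. Their bound on false selections assumes an *exchangeability condition* between inactive and auxiliary variables.

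A distinctive aim of [4] is to discard predictors that affect the distribution of the response without affecting its mean. An inactive predictor therefore need not be independent of the response, whereas an auxiliary variable always is. The exchangeability condition asks the score to treat the two alike. This article determines how well any screening procedure can do so.

The question is one of calibration under conditional mean independence. Lundborg *et al.* [6] and Chatterjee, Niu and Bhattacharya [7] give tests of this hypothesis with asymptotically correct level. For an unconditional mean, Bahadur and Savage [8] showed that testing is impossible without tail restrictions, and Hoeffding [9] showed that an unbounded moment restriction admits no nontrivial similar test. Zhang, Ramdas and Wang [10] characterize the existence of exact p-values for polytope hypotheses. Moment bounds restore uniform asymptotic validity (Romano [11]), and Hall and Jing [12] study uniform coverage errors of polynomial order. To our knowledge, the best attainable calibration error for conditional mean independence has not been determined.

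We first observe that exact exchangeability throughout the model rules out sure screening. This is a short adaptation of [8] [9]. Our main result is quantitative. Under conditions (C1)-(C5) below, with the exponential moment assumption of [4], we give lower and upper bounds on the violation whose exponents both have order $n^{1-2\kappa/3}\log n$. The lower bound applies to all procedures, marginal or not. The upper bound is attained by a randomized marginal procedure that makes at most three false selections on average. It covers $\kappa<4/5$, compared with $\kappa<2/5$ in [4]. We also give an example in which the violation for RV-SIS tends to one.

## 2. Nonparametric Screening via Auxiliary Variables

### 2.1. Preliminaries

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. Write
$$m_k(x)=E(Y\mid X_k=x),\qquad \sigma_{m_k}^2=\operatorname{var}\{m_k(X_k)\},\qquad \mathcal D=\{k:\sigma^2_{m_k}>0\}.$$
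The predictors in $\mathcal D$ are active, and those in $\mathcal D^c=\{1,\dots,p\}\setminus\mathcal D$ are inactive. Fix $t>0$, $C_1>1$, $\gamma\ge1$, $f_0\in(0,1]$ and $\kappa>0$. Let $\mathcal M_n$ be the set of laws satisfying the following conditions.

(C1) $E\exp\{t|Y-m_k(X_k)|^\gamma\}\le C_1$ for all $k$.

(C2) Each $X_k$ takes values in $[0,1]$, where it has a continuous density $f_k\ge f_0$.

(C3) $|m_k(x)-m_k(x')|\le|x-x'|$ for all $k,x,x'$.

(C4) $|\mathcal D|\le n$, and $\sigma^2_{m_k}\ge n^{-\kappa}$ for $k\in\mathcal D$.

For $\gamma=1$, (C1)-(C3) are the tail, design and smoothness assumptions of [4], with fixed constants and common support $[0,1]$. The dependence among the predictors is unrestricted.

### 2.2. Thresholding Rule

Let $\mathcal B=\{p+1,\dots,p+d\}$. To each observation append variables $X_j$, $j\in\mathcal B$, that are uniform on $(0,1)$ and independent of each other and of the data.

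A *procedure* $T$ consists of real scores $T_1,\dots,T_{p+d}$. These may be any measurable functions of the data, the auxiliary variables and independent random numbers. It selects
$$\hat{\mathcal D}=\Big\{k\le p:\ T_k>\max_{j\in\mathcal B}T_j\Big\}.$$
The inequality is strict, as in Step 3 of the algorithm in [4], so constant scores select nothing. Define the *pairwise defect*
$$\delta_0(T)=\sup_{P\in\mathcal M_n}\ \max_{k\in\mathcal D^c,\,j\in\mathcal B}\big|P(T_k>T_j)-P(T_k<T_j)\big|.$$
The exchangeability condition of [4] holds throughout the model exactly when $\delta_0(T)=0$.

For a stronger notion, consider the vector formed by $T_k$ and all $d$ auxiliary scores. Take the total variation distance between its law and its law after $T_k$ and $T_j$ are interchanged. The *joint defect* $\delta(T)$ is the supremum of this distance over the same $P,k,j$. Clearly $\delta_0(T)\le\delta(T)$.

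**Theorem 1.** For any $n,p,d$, suppose that $\delta_0(T)=0$. Then under every law satisfying (C2), every predictor $k$, active or not, satisfies
$$P(T_k>T_j)=P(T_k<T_j)\quad\text{for all }j\in\mathcal B.$$
In particular, $P(k\in\hat{\mathcal D})\le1/2$.

### 2.3. Sure Screening Properties

The remaining theorems use one more condition.

(C5) We have $0<\kappa<4/5$, $d=\lceil p/2\rceil$ and $n\le p\le\exp(n^a)$, where $a$ is fixed and
$$0<a<a^*:=\min(1-\kappa,\ 2-5\kappa/2).$$

This is the value of $d$ recommended in [4]. The restriction on $a$ makes $n^{-\kappa}$ polynomially larger than $(\sqrt{\log p}/n)^{4/5}+(\log p)/n$. The latter is the known squared detection rate in Gaussian white noise for one component of smoothness one among $p$; see Kotekal and Gao [13].

Below, positive constants $c,C$ and the meaning of "large $n$" depend only on $t,C_1,\gamma,f_0,\kappa,a$. Put
$$H_n=n^{1-2\kappa/3},\qquad
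\Lambda_n=\begin{cases}H_n\log n,&\gamma=1,\\ H_n^\gamma/(\log p)^{\gamma-1},&\gamma>1.\end{cases}$$

**Theorem 2.** Under (C5), the following hold for large $n$.

1. Every procedure with $\inf_{\mathcal M_n}P(\mathcal D\subseteq\hat{\mathcal D})\ge3/4$ satisfies
$$\delta(T)\ge\exp(-C\Lambda_n).$$
If $\gamma=1$, the same lower bound holds for $\delta_0(T)$.

2. The procedure of Section 2.4 satisfies $\delta(T)\le\exp(-c\Lambda_n)$. Moreover, uniformly over $\mathcal M_n$,
$$P(\mathcal D\subseteq\hat{\mathcal D})\ge1-C/n,\qquad E|\hat{\mathcal D}\cap\mathcal D^c|\le3.$$

Exact exchangeability becomes possible when the response is bounded and the bound is not too large. Let $\mathcal M_n(R)$ consist of the laws in $\mathcal M_n$ with $|Y|\le R$ almost surely.

**Theorem 3.** Under (C5), the following hold for large $n$.

1. If $R\ge CH_n/\log p$, no procedure with zero joint defect over $\mathcal M_n(R)$ has $\inf_{\mathcal M_n(R)}P(\mathcal D\subseteq\hat{\mathcal D})\ge3/4$.

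2. If $R\le cH_n/\log p$, the procedure of Section 2.4 has zero joint defect over $\mathcal M_n(R)$.

### 2.4. A Procedure Attaining the Bounds

Set $\rho=n^{-\kappa/2}$ and $\eta=(a^*-a)/40$, and define
$$\ell=\lceil3\log p\rceil,\qquad q=\ell\lceil n^\eta\rceil,\qquad N=42q,\qquad b=\lfloor n/(4N)\rfloor,$$
$$A=f_0^{1/3}b\rho^{4/3}/12,\qquad \epsilon_0=\ell/(24q),\qquad M_i=3Aq/i\quad(1\le i\le q).$$
Apply the following steps to each variable $X=X_k$, $1\le k\le p+d$.

1. Divide $[0,1]$ into $\lceil8/\rho\rceil$ equal bins. Using the first $\lfloor n/2\rfloor$ observations, let $\hat m_0(x)$ be the average response in the bin containing $x$, minus the overall average. Set $\hat m_0=0$ on empty bins, and put
$$g=\hat m_0/\max(\|\hat m_0\|_\infty,\rho^{2/3}).$$

2. From the remaining observations form $N$ blocks, each containing $b$ pairs, using no observation twice. For each pair $(X,Y),(X',Y')$, compute
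$$W=\{g(X)-g(X')\}(Y-Y').$$

3. Within a block, put $S_u=W_1+\dots+W_u$. Let $\tau$ be the first $u$ with $|S_u|\ge A$, or $b$ if there is none. Call the block *good* if $A\le S_\tau\le A(1+\epsilon_0)$, and *bad* otherwise. Define
$$V(M)=1-\frac1A\sum_{u\le\tau}W_u\,1\{|W_u|\le M\},$$
and write $V_j(M)$ for its value in block $j$.

4. Define the polynomial
$$\Pi(x_1,\dots,x_q)=\sum_{U\subseteq\{1,\dots,q\},\ |U|\le\ell}\ \prod_{i\in U}x_i\prod_{i\notin U}(1-x_i).\tag{1}$$
For a permutation $\pi$ of the blocks, let $\Gamma_\pi$ be the indicator that blocks $\pi(q+1),\dots,\pi(N)$ are all good. With $E_\pi$ denoting the average over all permutations, put
$$\Psi=E_\pi\big[\Gamma_\pi\,\Pi\{V_{\pi(1)}(M_1),\dots,V_{\pi(q)}(M_q)\}\big],\qquad \phi=\frac{\Psi+e^{-\ell}}{1+2e^{-\ell}}.$$

5. With fresh independent uniform variables $\xi,\xi'$ on $(0,1)$, set $T_k=1\{\xi\le\phi\}+\xi'$.

Steps 1 and 2 use the sample splitting idea of the projected covariance measure [6]. Steps 3 and 4 are designed so that, for an inactive predictor, every term in $E\Psi$ contains a product of many truncation biases. The truncation levels decrease like $H_n/i$, and their sum produces the logarithm in $\Lambda_n$. Although the individual $V_j(M_i)$ can be large, Lemma 3 shows that $\phi$ always lies in $[0,1]$.

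## 3. An Example

Calibration against independence can fail under a weaker null hypothesis, as is familiar for permutation tests [14]. Here is an instance for RV-SIS.

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$, and let $h=n^{-1/5}$. The RV-SIS score $\tilde S^2_{m_k}$ is the sample variance, with divisor $n$, of the Nadaraya-Watson fitted values for $X_k$.

**Proposition 1.** Let $X_1$ have density $1/2+x$ on $[0,1]$. Let $Y=\sigma\sqrt{1-X_1}\,\zeta$, where $\sigma>0$ and $\zeta$ is an independent symmetric random sign. Then $X_1$ is inactive, but $P(\tilde S^2_{m_1}>\tilde S^2_{m_j})\to1$ for an auxiliary variable $j$. If $\log d=o(n^{1/5})$, RV-SIS selects $X_1$ with probability tending to one.

With independent uniform variables as the other predictors, this law belongs to $\mathcal M_n$ when $f_0\le1/2$ and $\sigma$ is small. The pairwise defect of RV-SIS then tends to one.

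## 4. Discussion

Exchangeability cannot hold throughout the model for a sure screening procedure, but it can be approximated very closely. For comparison, take a two-valued response with the regression function used in Appendix A3. Its sample has Kullback-Leibler divergence $O(n^{1-\kappa})$ from a null sample. Any test with power $3/4$ therefore has a false rejection probability of at least $\exp(-Cn^{1-\kappa})$. The optimal defect is much smaller than this. Its exponent involves the $L^1$ size of the regression function, which is of order $n^{-2\kappa/3}$ in that construction.

The procedure of Section 2.4 serves to establish attainability. It is randomized, it uses $\kappa$, $a$ and $f_0$, and we make no claim about its computational cost. Both defects concern one inactive predictor at a time. They control the expected number of false selections, whereas the exponential tail bound of [5] uses joint exchangeability of all inactive and auxiliary variables. We have not determined the leading constants in the exponents, the optimal pairwise defect for $\gamma>1$, or the rates for $\gamma<1$.

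## Appendix

### A1. Some Lemmas

Lemmas 1 and 2 give the lower bound, and Lemmas 3 and 4 the upper bound. Cancelling a mean with a remote atom is the device of Bahadur and Savage [8]. Condition (C1) forbids such an atom, so we reach it by extrapolating through geometrically spaced atoms. Complex analytic bounds have been used in other minimax problems; see, for example, [15].

**Lemma 1.** Let $F$ be holomorphic near the disc $|z|\le3$, and let $\|F\|$ be its maximum modulus on that disc. For $0<r\le1$ and an integer $\nu\ge1$, interpolate $F$ at $r/\nu,2r/\nu,\dots,r$ by a polynomial of degree less than $\nu$. Let $IF$ be the value of this polynomial at $1$. Then
$$|F(1)-IF|\le\tfrac32\,2^{-\nu}\|F\|,\qquad |IF|\le(2e/r)^\nu\max_{1\le i\le\nu}|F(ir/\nu)|.$$

*Proof.* Put $\Omega(z)=\prod_{i=1}^\nu(z-ir/\nu)$. Hermite's formula [16, Chapter 11] gives
$$F(1)-IF=\frac1{2\pi\mathrm i}\oint_{|z|=3}\frac{\Omega(1)F(z)}{\Omega(z)(z-1)}\,dz.$$
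The first bound follows from $|\Omega(1)|\le1$, $|\Omega(z)|\ge2^\nu$ and $|z-1|\ge2$. For the second, the absolute values of the Lagrange coefficients at $1$ sum to at most
$$\sum_{i=1}^\nu\frac{(\nu/r)^{\nu-1}}{(i-1)!(\nu-i)!}=\frac{(2\nu/r)^{\nu-1}}{(\nu-1)!}\le(2e/r)^\nu.\qquad\square$$

Let $\mathcal N$ be the set of laws of $(X,Y)$ with $X$ uniform on $[0,1]$, $E(Y\mid X)=0$ and $E\exp(t|Y|^\gamma)\le C_1$. Let $Q$ be a law with $X$ uniform, whose regression function $m$ satisfies
$$|m|\le1,\qquad E_Q\exp(t|Y|^\gamma)+\theta\exp(t16^\gamma)\le C_1,\qquad\text{where }\theta=\int_0^1|m|.\tag{2}$$
Write $\Delta_{L,x}$ for the point mass at $-L\operatorname{sgn}m(x)$. Define $Q_L$ by taking $X$ uniform and
$$Q_L(\cdot\mid x)=\frac{Q(\cdot\mid x)+|m(x)|L^{-1}\Delta_{L,x}}{1+|m(x)|/L}.$$
This law has conditional mean zero, but need not belong to $\mathcal N$.

**Lemma 2.** Let $\varphi$ be a measurable function of $n$ observations with $|\varphi|\le1$, and put $F(P)=\int\varphi\,dP^{\otimes n}$. Suppose that $|F|\le\delta$ on $\mathcal N$, and let $L_j=16\cdot6^j$. For all integers $J\ge1$ and $s\ge3$,
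$$|F(Q_{L_J})|\le\delta\exp\Big\{C\Big(n\theta\sum_{j=1}^JL_j^{\gamma-1}+sL_J^\gamma\Big)\Big\}+5\cdot2^{-s}.$$

*Proof.* For complex $z_1,\dots,z_J$ of modulus at most $3$, set
$$w_j=z_1\cdots z_j(1-z_{j+1})\quad(0\le j<J),\qquad w_J=z_1\cdots z_J.$$
These weights sum to one. Since $|w_j|\le4\cdot3^j$, we have $u:=\sum_{j=0}^J|w_j|/L_j<1/2$. Define the complex measure
$$P_z(dx,dy)=dx\,\frac{Q(dy\mid x)+|m(x)|\sum_jw_jL_j^{-1}\Delta_{L_j,x}(dy)}{1+|m(x)|\sum_jw_j/L_j},$$
and put $G(z)=F(P_z)$. The denominator is bounded away from zero near the closed polydisc, so $G$ is holomorphic there. The total variation norm of $P_z$ is at most
$$\int_0^1\frac{1+|m|u}{1-|m|u}\le1+4\theta u.$$
Hence $|G(z)|\le e^{4n\theta u}$.

If $z_1=\dots=z_{j-1}=1$, then $w_i=0$ for $i<j-1$, and $|w_i|\le4\cdot3^{i-j+1}$ for $i\ge j-1$. Thus $u\le8/L_{j-1}$, and
$$|G(1,\dots,1,z_j,\dots,z_J)|\le\exp(32n\theta/L_{j-1}).\tag{3}$$

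Now suppose that $0<z_j\le r_j:=\exp(-tL_j^\gamma)$ for all $j$. The weights are then nonnegative, with $w_j\le r_j$ for $j\ge1$. Therefore $P_z$ is a probability law with uniform $X$ and conditional mean zero. By (2),
$$E_{P_z}e^{t|Y|^\gamma}\le E_Qe^{t|Y|^\gamma}+\theta\Big(\frac{e^{t16^\gamma}}{16}+\sum_{j\ge1}\frac1{L_j}\Big)\le C_1.$$
So $P_z\in\mathcal N$, and $|G(z)|\le\delta$ at these points.

Let $\mathsf E_j$ denote evaluation at $z_j=1$. Let $I_j$ be the operator of Lemma 1 in the variable $z_j$, with $r=r_j$ and
$$\nu=\nu_j=\lceil47n\theta/L_{j-1}\rceil+J-j+s.$$
Operators in different variables commute, and
$$G(1,\dots,1)-I_1\cdots I_JG=\sum_{j=1}^J(\mathsf E_j-I_j)I_{j+1}\cdots I_J\,\mathsf E_1\cdots\mathsf E_{j-1}G.\tag{4}$$
By Lemma 1, applying $I_i$ increases the maximum modulus by a factor of at most $1+\frac32 2^{-\nu_i}$. The product of these factors is at most $\exp(3\cdot2^{-s})\le e^{3/8}$. Using (3) and $47\log2>32$, we bound the modulus of (4) by
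$$e^{3/8}\sum_{j=1}^J\tfrac32\,2^{-(J-j+s)}\le5\cdot2^{-s}.$$

The second bound of Lemma 1 gives
$$|I_1\cdots I_JG|\le\delta\exp\Big\{(2+t)\sum_{j=1}^J\nu_jL_j^\gamma\Big\},\qquad
\sum_{j=1}^J\nu_jL_j^\gamma\le282n\theta\sum_{j=1}^JL_j^{\gamma-1}+2sL_J^\gamma.$$
Since $P_{(1,\dots,1)}=Q_{L_J}$, the result follows. $\square$

**Lemma 3.** For every data set, $0\le\phi\le1$. If all blocks are good, then $\phi\ge1-2e^{-\ell}$.

*Proof.* It suffices to show that $|\Psi-E_\pi\Gamma_\pi|\le e^{-\ell}$.

Every increment before time $\tau$ has modulus less than $2A$, and $M_i\ge3A$. Hence
$$V(M_i)=1-\frac{S_{\tau-1}+W_\tau1\{|W_\tau|\le M_i\}}A.$$
In a good block $|W_\tau|\le3A$, so $|V(M_i)|\le\epsilon_0$ for all $i$. In any block, $|S_{\tau-1}|<A$ and $|W_\tau|\cdot\#\{i:M_i\ge|W_\tau|\}\le3Aq$. It follows that $\sum_i|V(M_i)|\le5q$, and so
$$\sum_{i=1}^q\{1+8|V(M_i)|\}\le41q.\tag{5}$$

The coefficient of $\prod_{i\in U}x_i$ in the expansion of (1) is $\sum_{U'\subseteq U,\,|U'|\le\ell}(-1)^{|U\setminus U'|}$. This equals $1$ for $U=\emptyset$, vanishes for $1\le|U|\le\ell$, and always has modulus at most $2^{|U|}$. Thus
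$$|\Pi(x)-1|\le4^{-\ell}\prod_{i=1}^q(1+8|x_i|).\tag{6}$$

Suppose that there are $r$ bad blocks. If $r>q$, every $\Gamma_\pi$ is zero and the claim holds. Otherwise, the good blocks contribute at most $(1+8\epsilon_0)^q\le e^{\ell/3}$ to the product in (6). Each placement of the $r$ bad blocks has probability at most $(N-q)^{-r}=(41q)^{-r}$. Also, $\Gamma_\pi$ vanishes unless all of them occupy positions in $\{1,\dots,q\}$. Summing over these placements and applying (5) to each bad block gives
$$|\Psi-E_\pi\Gamma_\pi|\le4^{-\ell}e^{\ell/3}(41q)^{-r}(41q)^r\le e^{-\ell}.\qquad\square$$

**Lemma 4.** Assume (C1)-(C5), let $X$ be active, and put $\omega=\min(1,n\rho^3)$. For large $n$, with probability at least $1-Cn^{-2}$, the function $g$ of Step 1 satisfies
$$\vartheta:=E(W\mid g)\ge\tfrac13f_0^{1/3}\rho^{4/3},\qquad \int g^2f\le\frac{Cn^{2\eta}\vartheta}{\omega\rho^{2/3}},$$
where $f$ is the density of $X$.

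*Proof.* Let $m$ be the regression function. Put $m_0=m-EY$, $v=\int m_0^2f\ge\rho^2$ and $\varepsilon_i=Y_i-m(X_i)$. By (C3), $\|m_0\|_\infty\le1$, and $|m_0|\ge\|m_0\|_\infty/2$ on an interval of length $\|m_0\|_\infty/2$. Hence $\|m_0\|_\infty\le2(v/f_0)^{1/3}$.

Suppose that coefficients $c_i$ depend only on the observed values of $X$ and satisfy $\sum c_i^2\le1$. The Marcinkiewicz-Zygmund inequality, applied conditionally, gives for $s\ge2$
$$E\Big|\sum c_i\varepsilon_i\Big|^s\le C_sE\Big(\sum c_i^2\varepsilon_i^2\Big)^{s/2}\le C_sE\max_i|\varepsilon_i|^s\le C_s'n.$$
Taking $s=4/\eta$, we obtain
$$P\Big(\Big|\sum c_i\varepsilon_i\Big|>n^\eta\Big)\le Cn^{-3}.\tag{7}$$

Let $n_1=\lfloor n/2\rfloor$. Each bin has probability at least $f_0\rho/9$. By Chernoff's bound, outside an event of probability $O(n^{-2})$, every bin contains at least half its expected number of observations. On this event,
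$$\hat m_0=m_0+B+\bar\varepsilon-(\bar Y-EY),$$
where $\|B\|_\infty\le\rho/8$ and $\bar\varepsilon(x)$ is the average error in the bin containing $x$.

The integral $\int\bar\varepsilon m_0f$ is a linear combination of the errors. By the Cauchy-Schwarz inequality within each bin, its squared coefficients sum to at most $2v/n_1$. Apply (7) to this integral and to each bin average, and apply its unconditional version to $\bar Y$. With probability $1-O(n^{-2})$,
$$\Big|\int\bar\varepsilon m_0f\Big|\le Cn^\eta\sqrt{v/n},\qquad
\|\hat m_0-m_0\|_\infty\le\rho/8+Cn^\eta(n\rho)^{-1/2}\le\rho^{2/3}.$$
The last inequality holds for large $n$, because $\eta<1/40$ and $1/2-7\kappa/12>1/30$. Since $nv\ge n^{1/5}$, we conclude that
$$\int\hat m_0m_0f\ge v-\frac{\rho\sqrt v}8-Cn^\eta\sqrt{v/n}\ge\frac v2,\qquad
\int\hat m_0^2f\le\frac{Cvn^{2\eta}}\omega.$$

The denominator $\hat s$ in the definition of $g$ lies between $\rho^{2/3}$ and $3(v/f_0)^{1/3}$. Both assertions now follow from $\vartheta=2\int gm_0f\ge v/\hat s$. $\square$

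### A2. Proof of Theorem 1

Fix a law satisfying (C2), indices $k\le p$ and $j\in\mathcal B$, and $0<\epsilon<1$. Let $\zeta$ equal $1$ with probability $1-\epsilon$ and $-(1-\epsilon)/\epsilon$ otherwise. Let $\beta$ be Bernoulli with parameter $\lambda$. Take these independent of each other and of $(X_1,\dots,X_p,Y)$, and replace the response by
$$Y^*=\beta\zeta Y\,1\{|Y|\le1/\epsilon\}.$$

Since $E\zeta=0$, all predictors are now inactive. The response $Y^*$ is bounded and is zero with probability at least $1-\lambda$. As $C_1>1$, the new law belongs to $\mathcal M_n$ for all sufficiently small $\lambda$.

Under this law, $P(T_k>T_j)-P(T_k<T_j)$ is a polynomial in $\lambda$. It vanishes on an interval, and therefore also at $\lambda=1$. For $\lambda=1$ we have $P(Y^*\ne Y)\to0$ as $\epsilon\to0$. The difference thus vanishes under the original law as well. $\square$

### A3. Proof of Theorem 2

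*Part 1.* Extend any law of $(X_1,Y)$ by taking the other predictors to be independent uniforms, independent of $(X_1,Y)$. Laws in $\mathcal N$ then become members of $\mathcal M_n$ with $\mathcal D=\emptyset$.

Fix $\sigma\in(0,1]$ with $\exp(t\sigma^\gamma)<C_1$. Under $Q$, let $X_1$ be uniform and let $Y=m(X_1)\pm\sigma$, with an independent symmetric sign, where
$$m(x)=(x_0-x)_+,\qquad x_0=2n^{-\kappa/3}.$$
For large $n$,
$$\operatorname{var}m(X_1)=x_0^3/3-x_0^4/4\ge n^{-\kappa},\qquad n\theta=nx_0^2/2=2H_n.$$
Since $x_0\to0$, condition (2) holds and the extension of $Q$ belongs to $\mathcal M_n$, with $\mathcal D=\{1\}$. Thus $P_Q(1\in\hat{\mathcal D})\ge3/4$.

As measures, $Q_L\ge e^{-|m(x)|/L}Q$. With $Z=\sum_{i=1}^n|m(X_{1i})|$, this gives
$$P_{Q_L}(1\in\hat{\mathcal D})\ge E_Q\big[1\{1\in\hat{\mathcal D}\}e^{-Z/L}\big].$$
Using either $e^{-x}\ge1-x$ or $P_Q(Z>4n\theta)\le1/4$, we obtain
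$$P_{Q_L}(1\in\hat{\mathcal D})\ge\max\Big\{\frac34-\frac{n\theta}L,\ \frac12e^{-4n\theta/L}\Big\}.\tag{8}$$

Suppose first that $\gamma=1$. Let $\varphi$ be the conditional expectation of $\operatorname{sgn}(T_1-T_{p+1})$ given the observations of $(X_1,Y)$. This function does not depend on the law of $(X_1,Y)$, and $|F|\le\delta_0(T)$ on $\mathcal N$. Choose the least $J\ge1$ with $L_J\ge8n\theta$. Then $J=O(\log n)$ and $L_J=O(H_n)$. By (8), $F(Q_{L_J})\ge5/8-3/8=1/4$. Lemma 2 with $s=6$ gives
$$\tfrac14\le\delta_0(T)\exp(CH_n\log n)+\tfrac5{64},$$
which proves the assertion for both defects.

Suppose next that $\gamma>1$. Choose the least $J\ge1$ with $L_J\ge8n\theta/\log d$. By (C5), $H_n/\log d\to\infty$, so $L_J=O(H_n/\log p)$.

For $i\in\{1\}\cup\mathcal B$, let $\mathcal E_i$ be the event that $T_i$ strictly exceeds all the other scores with indices in this set. These events are disjoint, so some $j\in\mathcal B$ has $P_{Q_{L_J}}(\mathcal E_j)\le1/d$. Let $\varphi$ be the conditional expectation of $1_{\mathcal E_1}-1_{\mathcal E_j}$ given the observations of $(X_1,Y)$. Then $|F|\le\delta(T)$ on $\mathcal N$, while (8) gives
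$$F(Q_{L_J})\ge\tfrac12d^{-1/2}-d^{-1}.\tag{9}$$

Apply Lemma 2 with $s=\lceil\log_2d\rceil$. Its remainder is at most $5/d$, and
$$n\theta\sum_{j=1}^JL_j^{\gamma-1}+sL_J^\gamma=O(\Lambda_n).$$
Hence $\delta(T)\ge d^{-1}\exp(-C\Lambda_n)$ for large $n$. Since $\log d=o(\Lambda_n)$, part 1 follows.

*Part 2.* Put $\lambda=n^{-3\eta}\omega\rho^{2/3}$. We have $b\asymp n/q$, $\ell=O(n^a)$ and $n\rho^2\omega=n^{a^*}$. Therefore
$$Aq\asymp H_n,\qquad A\ge\lambda A\ge cn^{36\eta},\qquad \epsilon_0A\ge cn^{35\eta}.\tag{10}$$
Since $|g|\le1$, conditions (C1) and (C3) also give
$$|W|\le2|Y-Y'|,\qquad E\exp(c|Y-Y'|^\gamma)\le C.\tag{11}$$
Write $\alpha=e^{-\ell}/(1+2e^{-\ell})$. We treat the three kinds of variables in turn.

*Auxiliary variables.* Condition on the original data and on the first $\lfloor n/2\rfloor$ values of the auxiliary variable. The increments $W$ are then independent and symmetric. The event $\{\tau\ge u\}$ depends only on earlier increments, so each $V_j(M_i)$ has conditional mean one.

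The blocks are conditionally independent, $\Pi$ is affine in each argument, and $\Pi(1,\dots,1)=0$ because $q>\ell$. Thus $\Psi$ has conditional mean zero. It follows that the auxiliary scores are independent of each other and of $(T_1,\dots,T_p)$. Each is distributed as a Bernoulli($\alpha$) variable plus an independent uniform variable.

*Inactive predictors.* Condition on the first part of the sample. The increments are independent and identically distributed with mean zero. Put $x_i=EV(M_i)$. Wald's identity, (11) and (10) give
$$|1-x_i|=\frac{E\tau}A\,\big|E[W1\{|W|>M_i\}]\big|\le\exp(-cM_i^\gamma).\tag{12}$$
By independence of the blocks,
$$E\Psi=P(\text{a block is good})^{N-q}\,\Pi(x_1,\dots,x_q).\tag{13}$$

Each of the at most $2^q$ terms in (1) contains at least $q-\ell$ factors $1-x_i$. Its other factors have modulus at most $2$. Since the $M_i$ decrease,
$$|E\Psi|\le4^q\exp\Big(-c\sum_{i=\ell+1}^qM_i^\gamma\Big).$$
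The sum is at least $qA$ and $A\to\infty$, so $4^q$ can be absorbed by reducing $c$. Moreover, $q/\ell\ge n^\eta$ implies
$$\sum_{i=\ell+1}^qM_i^\gamma=(3Aq)^\gamma\sum_{i=\ell+1}^qi^{-\gamma}\ge c\Lambda_n.$$
Thus $|E\Psi|\le e^{-c\Lambda_n}$, conditionally and hence unconditionally.

The law of $T_k$ is therefore within $e^{-c\Lambda_n}$ in total variation of the law of an auxiliary score. By independence, the law of the vector formed by $T_k$ and the auxiliary scores is within the same distance of an iid law. This proves $\delta(T)\le2e^{-c\Lambda_n}$, and the factor $2$ can be absorbed. For large $n$, it also gives
$$E|\hat{\mathcal D}\cap\mathcal D^c|\le\frac p{d+1}+pe^{-c\Lambda_n}\le3.$$

*Active predictors.* Condition on a function $g$ satisfying the conclusions of Lemma 4. Split the expectation below according to whether $|Y-Y'|$ exceeds a sufficiently large multiple of $\log n$. By (11) and Lemma 4, for large $n$,
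$$\lambda E(W^2e^{\lambda|W|})\le C\lambda(\log n)^2\int g^2f+n^{-1}\le Cn^{-\eta}(\log n)^2\vartheta+n^{-1}\le\vartheta.$$
Since $e^{-x}\le1-x+x^2e^{|x|}/2$, it follows that $Ee^{-\lambda W}\le e^{-\lambda\vartheta/2}$.

In particular, $e^{-\lambda S_u}$ is a nonnegative supermartingale. Also $b\vartheta\ge4A$. The maximal inequality and Markov's inequality give
$$P\Big(\min_{u\le b}S_u\le-A\Big)\le e^{-\lambda A},\qquad P(S_b<A)\le e^{\lambda A-b\lambda\vartheta/2}\le e^{-\lambda A}.$$
A block is good if neither event occurs and all its increments have modulus at most $\epsilon_0A$. By (10) and (11), all blocks are good with probability $1-O(n^{-2})$.

Lemmas 3 and 4 now give $P(T_k\le1)=O(n^{-2})$ for every active $k$. The probability that some auxiliary score exceeds one is at most $d\alpha\le p^{-2}$. A union bound over the at most $n$ active predictors proves $P(\mathcal D\subseteq\hat{\mathcal D})\ge1-C/n$. $\square$

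### A4. Proof of Theorem 3

For part 1, suppose that such a procedure exists. Take $Q$, $L_J$ and $F$ as in (9), whose derivation does not use $\gamma>1$. If the constant in the lower bound on $R$ is large enough, both $Q$ and $Q_{L_J}$ have $|Y|\le R$. Thus $Q$ extends to a member of $\mathcal M_n(R)$, and (9) gives $F(Q_{L_J})>0$.

Multiply the response under $Q_{L_J}$ by an independent Bernoulli variable. When its parameter is sufficiently small, the resulting law belongs to $\mathcal M_n(R)$ and has no active predictors, so $F$ vanishes. But $F$ is a polynomial in that parameter. Hence $F(Q_{L_J})=0$, a contradiction.

For part 2, note that $M_{\ell+1}\asymp H_n/\log p$. For sufficiently small $c$, we therefore have $|W|\le4R\le M_{\ell+1}$. The identity in (12) then gives $x_1=\dots=x_{\ell+1}=1$. Every term of (1) contains a factor $1-x_i$ with $i\le\ell+1$, so (13) is zero. An inactive score and the auxiliary scores are thus independent and identically distributed. $\square$

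### A5. Proof of Proposition 1

Let $X$ be either $X_1$ or an auxiliary variable. Let $f$ be its density and put $v(x)=\operatorname{var}(Y\mid X=x)$. In both cases $E(Y\mid X)=0$, $1/2\le f\le3/2$, and $f$ and $v$ are continuous.

Let $\mathbf W=(W_{ij})$ be the Nadaraya-Watson weight matrix, $\mathbf C$ the centering matrix, and $\mathbf M=\mathbf W^{\mathrm T}\mathbf C\mathbf W$. Then $n\tilde S^2=\mathbf Y^{\mathrm T}\mathbf M\mathbf Y$.

Fix a small $\epsilon>0$. Apply Bernstein's inequality to the kernel sums conditionally on each $X_i$, and Hoeffding's inequality to the sample averages. For large $n$, the following hold outside an event of probability $O(ne^{-c_\epsilon nh})$.

- For all $i$, the quantity $(nh)^{-1}\sum_jK\{(X_j-X_i)/h\}$ lies in $[1/8,2]$.
- For $X_i\in[h,1-h]$, that quantity is within $\epsilon$ of $f(X_i)$, and $(nh)^{-1}\sum_jK^2\{(X_j-X_i)/h\}v(X_j)$ is within $\epsilon$ of $f(X_i)v(X_i)\int K^2$.
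- At most $\epsilon n$ observations lie outside $[h,1-h]$, and $n^{-1}\sum_iv(X_i)/f(X_i)$ is within $\epsilon$ of $\int_0^1v$.

On this event, $\mathbf W$ has bounded row and column sums, and its entries are $O(1/(nh))$. Hence $\|\mathbf M\|_{\rm op}=O(1)$ and $\|\mathbf M\|_F^2=O(1/h)$. Furthermore,
$$hE(\mathbf Y^{\mathrm T}\mathbf M\mathbf Y\mid\mathbf X)=h\sum_{i,j}W_{ij}^2v(X_j)+O(h)=\int K^2\int_0^1v+O(\epsilon+h).$$

For independent, centered, uniformly bounded coordinates, the Hanson-Wright inequality [17] states that a quadratic form deviates from its mean by more than $u$ with probability at most
$$2\exp\big\{-c\min\big(u^2/\|\mathbf M\|_F^2,\ u/\|\mathbf M\|_{\rm op}\big)\big\}.$$
Apply it conditionally on $\mathbf X$ with $u=\epsilon/h$. With probability $1-O(e^{-c_\epsilon/h})$,
$$nh\tilde S^2=\int K^2\int_0^1v+O(\epsilon).$$

For $X_1$, we have $\int_0^1v=\sigma^2/2$. For an auxiliary variable, $\int_0^1v=\sigma^2E(1-X_1)=5\sigma^2/12$, which is smaller. Taking $\epsilon$ sufficiently small proves the pairwise assertion. A union bound over the $d$ auxiliary variables proves the selection assertion. $\square$
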